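# Convergence and Rates of Convergence of Particle Swarm Optimization with Exact Memory: Collapse up to the Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability results for particle swarm optimization (PSO) usually rest on a hypothesis about the personal and global bests: that they are frozen, that they converge, or that they are continuous functions of the current state. This paper removes such hypotheses. We treat the unmodified algorithm with fixed coefficients, in any dimension and with any number of particles. For a class of costs that contains all strongly convex $C^2$ functions and the Rastrigin function, and under a mild overshoot condition on the coefficients, every personal best converges almost surely. A fully connected swarm collapses to a single point in probability if the top Lyapunov exponent of the frozen dynamics is negative. It collapses almost surely throughout the mean-square stability region, which contains the standard parameters. For more general smooth costs, these conclusions can fail only if a personal best accumulates on an explicit exceptional set. We also obtain a rate bound that is independent of the swarm size, and we show that the Lyapunov and moment thresholds are sharp.

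## I. Introduction

Particle swarm optimization, introduced by Kennedy and Eberhart [1], minimizes a cost $F:\mathbb R^D\to\mathbb R$ using only comparisons of its values. Each of $N$ particles remembers the best point it has visited. It is drawn at random toward that point and toward the best point known to its neighbors. With the inertia weight of Shi and Eberhart [2], or equivalently the constriction of Clerc and Kennedy [3], the iteration is

$$
\begin{aligned}
v^i_{n+1}&=wv^i_n+c_1r^i_{1,n}\odot(p^i_n-X^i_n)+c_2r^i_{2,n}\odot(g^i_n-X^i_n),\\
X^i_{n+1}&=X^i_n+v^i_{n+1}.
\end{aligned}\tag{1}
$$

Here $\odot$ is the coordinatewise product, the multipliers $r$ are uniform on $[0,1]^D$, $p^i_n$ is the personal best, and $g^i_n$ is the neighborhood best. A basic question is whether the swarm *collapses*, that is, whether all particles come to rest at one point.

Yuan and Yin [4] studied this question by stochastic approximation. They introduced a stepsize $\varepsilon$ and proved weak convergence to an ordinary differential equation as $\varepsilon\to0$. Assuming tightness and an asymptotically stable equilibrium, they deduced collapse, and they also derived a diffusion limit. In their model the bests are continuous functions of the current state and of an exogenous noise. The actual bests depend discontinuously on the whole past.

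Other analyses also impose a hypothesis on the bests. The mean-square stability region was found with the bests frozen [5], [6]. Later work freezes only the global best [7], gives the bests prescribed means and variances [8], or assumes that these moments converge [9]. The limit theorems of [10] assume convergence of the bests. Herrmann, Erskine, and Joyce [11] and Bassimir, Raß, and Wanka [12] proposed the larger region in which the Lyapunov exponent is negative, again on the basis of frozen bests.

Less is known when the bests evolve by their own rule. Schmitt and Wanka [13] obtained convergence to local optima in dimension one, and modified the algorithm in higher dimensions. Lehre and Witt [14] exhibited convergence to nonoptimal points with one or two particles. The multidimensional discussion in [15] relies on assumptions supported by experiments. Convergence theorems are available for modified or regularized swarms [16]–[18], and [19] explains why the guarantees of [17] do not transfer directly to (1). Bianchi, Dragomir, and Yesbay [20] keep the exact bests and identify the small-step limit of a momentum-free model with additive noise, which does not address collapse.

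In this paper we prove that the bests converge and that the swarm collapses, with fixed stepsize and exact memory. To our knowledge, this is the first proof that the regions of [6] and [11], [12] govern the interacting algorithm. As in [4], the limit is not claimed to be a minimizer.

The proof charges both the motion and the spread of the bests to the decrease of $F(p^i_n)$, whose total is finite. The difficulty is that the coordinates of a particle can live on unrelated scales, and that a best can move far along a level set while gaining almost nothing.

Several ingredients have precedents. Measuring the swarm coordinate by coordinate follows the potential of [13]. Turning a steering argument into a density bound is standard for Markov chains [21, Ch. 7]. Uniqueness of minimizers on coordinate slices is familiar from block coordinate descent [22].

Section II gives the setup. Section III proves convergence, and Section IV treats the rate and the sharpness of the thresholds. Section V checks the hypotheses for concrete costs and coefficients. Section VI closes with further remarks.

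## II. Formulation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $z^d$ for the $d$th coordinate of $z$, and $e_d$ for the $d$th basis vector. For $\sigma\in[0,\infty)^D$, let $B(\sigma)=\{z:|z^d|\le\sigma^d\text{ for all }d\}$. The letters $K$ and $c$ denote positive constants that may change from line to line.

Consider the recursion

$$
\begin{aligned}
u^i_n&=c_1r^i_{1,n}\odot(p^i_n-X^i_n)+c_2r^i_{2,n}\odot(g^i_n-X^i_n),\\
v^i_{n+1}&=av^i_n+u^i_n,\qquad X^i_{n+1}=X^i_n+bv^i_n+u^i_n.
\end{aligned}\tag{2}
$$

The choice $a=b=w$ gives (1). The general form in [4] corresponds to $a=1+\varepsilon\kappa_1$ and $b=\varepsilon\kappa_2$, with the factor $\varepsilon\chi$ absorbed into $c_1$ and $c_2$.

The initial positions and velocities are arbitrary and nonrandom, and $p^i_0=X^i_0$. We set $p^i_{n+1}=X^i_{n+1}$ if $F(X^i_{n+1})<F(p^i_n)$, and $p^i_{n+1}=p^i_n$ otherwise. Each particle has a neighborhood $\mathcal N_i\ni i$. Then $g^i_n=p^j_n$, where $j$ is the smallest index minimizing $F(p^j_n)$ over $\mathcal N_i$. The swarm is *fully connected* if every $\mathcal N_i$ contains all particles.

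When both bests are frozen at the origin, each coordinate of $(X,v)$ is multiplied at every step by

$$
A(\phi)=\begin{pmatrix}1-\phi&b\\-\phi&a\end{pmatrix},\qquad \phi=c_1r_1+c_2r_2 .
$$

Let $\Pi_n$ be a product of $n$ independent such matrices. For $q>0$, define

$$
\lambda=\lim_n n^{-1}E\log|\Pi_n|,\qquad \rho_q=\lim_n\,(E|\Pi_n|^q)^{1/n}.
$$

By submultiplicativity, both limits exist and equal the infima over $n$. If $\lambda<0$, then $\rho_q<1$ for small $q$. To see this, choose $n$ with $E\log|\Pi_n|<0$ and differentiate $E|\Pi_n|^q$ at $q=0$.

We use the following assumptions.

- **(A1)** $0<a<1$, $b,c_1,c_2>0$, and $a+(b-a)(c_1+c_2)>0$. All coordinates of all multipliers are independent and uniform on $[0,1]$.
- **(A2)** $F\in C^2$, and $F(x)\to\infty$ as $|x|\to\infty$. Each level set of $F$ meets each axis-parallel line in a set of length zero.
- **(A3)** Put $\beta=b/(1-a)$. There is a product $\Psi=A(\phi_k)\cdots A(\phi_1)$, with all $\phi_j\in[0,c_1]$, such that $\mu=(1,\beta)\Psi(1,0)^\top$ satisfies either (i) $\mu<-1$, or (ii) $\mu<0$ and $F$ is convex.

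**Remark 1.** Under (A1), $A(\phi)$ is invertible for $0\le\phi\le c_1+c_2$. Every coercive real-analytic cost satisfies (A2).

A particle subject to no force comes to rest at $X+\beta v$. Thus (A3) says that a particle can overshoot its own best. For (1), a single factor gives $\mu=1-c_1/(1-w)$, so (i) holds if $c_1>2(1-w)$.

For convex $F$, it suffices that $c_1>(1-\sqrt w)^2$. Indeed, some $A(\phi)$ with $\phi\le c_1$ then has nonreal eigenvalues, so the sequence $(1,\beta)A(\phi)^k(1,0)^\top$ takes a negative value.

For nonempty $T\subset\{1,\dots,D\}$, let $\mathbb R^T=\operatorname{span}\{e_d:d\in T\}$, and call $z+\mathbb R^T$ a *slice*. A point $z$ is *exceptional* if, for some slice through $z$, it is either

- a critical point of the restriction of $F$ at which the Hessian of the restriction is singular, or
- a global minimizer of the restriction, but not the only one.

Let $\mathcal E$ be the closure of the set of exceptional points.

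**Remark 2.** At each point of $\mathcal E$, some partial derivative of $F$ vanishes. If $F$ is strongly convex, then $\mathcal E=\emptyset$. The same holds if $F(x)=\sum_d f_d(x^d)$, where each $f_d$ has nondegenerate critical points and a unique global minimizer.

Some exclusion is necessary. Two particles started at rest at two different minimizers of a slice never leave the slice and never improve, so they do not collapse.

## III. Convergence

Our main result is the following.

**Theorem 3.** *Assume (A1)–(A3). Fix a particle $i$, and let $\Omega_i$ be the event that $\{p^i_n\}$ has no cluster point in $\mathcal E$. (This is the sure event if $\mathcal E=\emptyset$.)*

*(a) Almost surely on $\Omega_i$, $p^i_n$ converges to a limit $p^i_\infty$.*

*(b) If $\lambda<0$, then $(X^i_n,g^i_n,v^i_n)\to(p^i_\infty,p^i_\infty,0)$ in probability on $\Omega_i$.*

*(c) If $\rho_2<1$, then the convergence in (b) holds almost surely on $\Omega_i$.*

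We begin the proof with two reductions.

First, let $F_0=\max_jF(X^j_0)$. All bests lie in the compact set $\mathcal K=\{F\le F_0\}$. Replace $F$ by $\psi\circ F$, where $\psi$ is smooth, nondecreasing, eventually constant, and equal to the identity on $(-\infty,F_0+1]$. This changes neither the iterates nor the exceptional points in $\mathcal K$. We keep the original set $\mathcal E$, and we use convexity and the level set condition only on $\mathcal K$. Hence we may assume that $|\nabla^2F|\le H$ everywhere, with $H\ge1$.

Second, drop the index $i$ and condition on all multipliers of the other particles. Those particles see ours only through its personal best. Therefore

$$
g_n=G_n(p_0,\dots,p_n),\qquad F(G_n(p_0,\dots,p_n))\le F(p_n),\tag{3}
$$

for nonrandom maps $G_n$. Let $E_n$ and $P_n$ denote further conditioning on the particle's own multipliers with index less than $n$.

Fix a compact set $C\subset\mathcal K\setminus\mathcal E$. Constants may depend on $F$, $F_0$, $C$, and the coefficients, but not on the maps $G_n$.

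Put

$$
y_n=X_n-p_n,\quad h_n=g_n-p_n,\quad \xi_n=X_{n+1}-p_n,\quad \Delta_n=p_{n+1}-p_n\in\{0,\xi_n\},
$$

and define the scales $\omega^d_n=|y^d_n|+|h^d_n|$ and $\sigma^d_n=\omega^d_n+|v^d_n|$. Then

$$
\xi_n=y_n+bv_n+u_n,\quad v_{n+1}=av_n+u_n,\quad y_{n+1}=\xi_n-\Delta_n,\quad u_n\in B(K\omega_n).\tag{4}
$$

Fix $L_1\ge1$ such that $|\xi^d_n|+b|v^d_{n+1}|\le L_1\sigma^d_n$ always holds.

We measure a displacement $z$ from a point $p$ by the gauge

$$
[z]_p=\sum_d|\partial_dF(p)|\,|z^d|+\Lambda|z|^2,\qquad \Lambda=\frac H{1-a},
$$

and abbreviate $[z]_{p_n}$ to $[z]_n$. The gauge increases with each $|z^d|$, and its square root is subadditive. For $t>0$, the value $[tz]_p$ lies between $t[z]_p$ and $t^2[z]_p$. Moreover,

$$
|F(p+z)-F(p)|\le[z]_p,\qquad \big|[z]_{p+x}-[z]_p\big|\le H|x||z|.\tag{5}
$$

Given $L>0$, let $\gamma(p,\sigma)$ be the largest $t\ge0$ for which some $z\in B(L\sigma)$ satisfies

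$$
F(p+z+x)\le F(p)-t\quad\text{whenever }[x]_p\le t.\tag{6}
$$

By compactness, the maximum is attained and $\gamma$ is upper semicontinuous. For $p\in\mathcal K$ we have $\gamma\le F_0-\min F$ and $\gamma\le K[\sigma]_p$.

The first lemma says that any displacement which does not increase $F$ reveals a comparable available decrease.

**Lemma 4.** *Let $L$ be sufficiently large, or any positive number if $F$ is convex. Suppose that $p\in C$, $F(p+z)\le F(p)$, and $z=z_1+z_2$ with $z_1\in B(L_1\sigma)$. Then*

$$
[z]_p\le K\big(\gamma(p,\sigma)+[z_2]_p\big).
$$

**Proof.** We first claim that there are $L_0\ge1$ and $c>0$ such that, for all such $p$ and $z$, some $\theta\in[-L_0,L_0]^D$ gives $F(p+\theta\odot z)\le F(p)-c|z|^2$.

Otherwise there are $p_k\in C$ and $z_k\ne0$ with $F(p_k+z_k)\le F(p_k)$ such that, with $t_k=|z_k|$,

$$
F(p_k+\theta\odot z_k)>F(p_k)-t_k^2/k\quad\text{for all }\theta\in[-k,k]^D.\tag{7}
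$$

Pass to a subsequence along which $p_k\to p$, $t_k\to t$, and $z_k/t_k\to\hat z$. Let $T=\{d:\hat z^d\ne0\}$. For each $x\in\mathbb R^T$ and all large $k$, (7) yields

$$
F(p_k+t_kx)>F(p_k)-t_k^2/k .
$$

If $t>0$, then $p$ and $p+t\hat z$ both minimize $F$ on $p+\mathbb R^T$.

If $t=0$, take $\theta=\pm k^{-1/2}e_d$ in (7). This gives $\partial_dF(p_k)z_k^d=o(t_k^2)$ for every $d$, and hence $\partial_dF(p_k)=o(t_k)$ for $d\in T$. Taylor's formula now shows that $x^\top\nabla^2F(p)x\ge0$ on $\mathbb R^T$, while $\hat z^\top\nabla^2F(p)\hat z\le0$. So $p$ is a degenerate critical point on the slice.

In both cases $p\in\mathcal E$, a contradiction. This proves the claim.

One of the choices $\theta=\pm e_d$ decreases $F$ by at least $|\partial_dF(p)z^d|-H|z|^2/2$. Combining this with the claim, we see that the best $\theta\in[-L_0,L_0]^D$ satisfies

$$
F(p+\theta\odot z)\le F(p)-c[z]_p .
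$$

If $F$ is convex, we may shrink $\theta$ and $c$ by a common factor. In either case we can thus take $\theta\in[-L/L_1,L/L_1]^D$.

Let $t=\eta[z]_p$, where $\eta$ is a small constant. If $[z_2]_p>t$, the lemma is immediate. Otherwise, let $[x]_p\le t$. Then $[x-\theta\odot z_2]_p\le Kt$, and (5) gives

$$
F(p+\theta\odot z_1+x)\le F(p+\theta\odot z)+K\sqrt\eta\,[z]_p\le F(p)-t .
$$

Since $\theta\odot z_1\in B(L\sigma)$, we conclude that $\gamma(p,\sigma)\ge t$. ∎

Next we show that the particle can reach the available decrease. With the personal best frozen, one coordinate $Z_k=(y_k,v_k)^\top$ obeys

$$
Z_{k+1}=A(c_1r_{1,k}+c_2r_{2,k})Z_k+c_2r_{2,k}h_k(1,1)^\top.\tag{8}
$$

Below, $\min(1,\ell/0)$ means $1$.

**Lemma 5.** *Let $L$ be arbitrary under (A3)(i), and sufficiently small under (A3)(ii). There is an integer $m$, and for each $R\ge1$ a constant $c_R>0$, with the following property. Consider (8) with nonrandom $Z_0$ and $h_k$, and put $\sigma=|y_0|+|v_0|+|h_0|$. Suppose that $\ell>0$, $|h_k|\le R\ell$ for $k<m$, and $|z|\le L\sigma$. Then there is an event $W$, determined by the first $m-1$ steps, such that*

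$$
P(W)\ge c_R,\qquad P_{m-1}(|y_m-z|\le\ell)\ge c_R\min(1,\ell/\sigma)\ \text{ on }W.
$$

**Proof.** First let $\sigma=1$. We construct multipliers, with $r_{2,k}=0$ for $k\ge1$, such that

$$
y_m=z,\qquad y_{m-1}\ne0,\qquad 0<r_{1,m-1}<1.\tag{9}
$$

The maximum of $|(1,\beta)Z_2|$ over multipliers with $r_{2,1}=0$ is a seminorm of $(y_0,v_0,h_0)$. Suppose it vanishes. Since

$$
(1,\beta)A(\phi)Z_1=y_1+\beta v_1-(1+\beta)\phi y_1,
$$

we get $Z_1=0$ for every first step. This forces $Z_0=0$ and $h_0=0$. The seminorm is therefore a norm, and two steps achieve $|(1,\beta)Z_2|\ge c$.

As $j\to\infty$, we have $A(0)^j\to Q=(1,0)^\top(1,\beta)$. Since $Q\Psi Q=\mu Q$, it follows that $(A(0)^j\Psi)^lA(0)^j\to\mu^lQ$ for each $l\ge0$. Thus a fixed number of further steps leads to a state $Z$ with

$$
|Z|\ge R_0,\qquad |(1,\beta)Z|\ge|Z|/2 .
$$

Here $R_0$ is some positive constant under (A3)(ii), and it can be made arbitrarily large under (A3)(i).

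Now take $j$ large, independently of $R_0$. Compare $A(0)^j\Psi A(0)^j$ with the power of $A(0)$ that has the same number of factors. They send every such $Z$ to vectors whose first coordinates have opposite signs and modulus at least $c|Z|$. This remains true, with a smaller $c$, after all the $\phi$'s are moved slightly into $(0,c_1)$.

If $L\le cR_0$, interpolation between these two sequences of $\phi$'s produces $y_m=z$. If $y_{m-1}$ were zero, invertibility would give $|z|=b|Z_{m-1}|\ge cR_0$. Hence (9) holds once $L/R_0$ is small enough.

Fix $R'$. The data $(y_0,v_0,h_0,\dots,h_{m-1},z)$ with $\sigma=1$, $|h_k|\le R'$, and $|z|\le L$ form a compact set. Take one such datum and its multipliers from (9). Perturb slightly the datum and all multipliers except $r_{1,m-1}$. The map $r_{1,m-1}\mapsto y_m$ is still affine with bounded slope, and its image still contains a neighborhood of $z$ of fixed size.

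A finite covering therefore gives an event $W$ of probability at least $c$ on which $y_m$ has conditional density at least $c$ on $[z-c,z+c]$. Here $c$ depends on $R'$. By scaling, with $R'=R/\eta$, this proves the lemma when $\sigma\ge\eta\ell$, for any fixed $\eta>0$.

If $\sigma<\eta\ell$, it suffices that all $r_{2,k}\le\eta/R$. Then $|y_m|+|z|\le K\eta\ell\le\ell$ for small $\eta$. ∎

Fix $L$ and $m$ so that both lemmas hold. Put $\gamma_n=\gamma(p_n,\sigma_n)$ and $M_n=[\Delta_n]_n$. When $p_n\in C$,

$$
[h_n]_n+M_n\le K\gamma_n,\qquad [\sigma_n]_n\le K(\gamma_n+|\sigma_n|^2).\tag{10}
$$

The first bound is Lemma 4. For the second, fix $d$. Either $|\partial_dF(p_n)|\le H\sigma^d_n$, or one of the displacements $\pm\sigma^d_ne_d$ does not increase $F$ and Lemma 4 applies to it.

The next lemma concerns a single step from an arbitrary state.

**Lemma 6.** *(a) Given the past, the coordinates of $\xi_n$ are independent, and $P_n(|\xi^d_n|\le t)\le Kt/\sigma^d_n$ for $t>0$. If $\sigma_n\ne0$, then $P_n([\xi_n]_n\le t[\sigma_n]_n)\le K\sqrt t$.*

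*(b) For all $t,\eta>0$ there is $\delta>0$ such that, if $p_n\in C$ and $[\omega_n]_n\ge t[\sigma_n]_n$, then*

$$
P_n\big(0<F(p_n)-F(X_{n+1})\le\delta[\sigma_n]_n\big)\le\eta .
$$

**Proof.** We omit the index $n$.

(a) Independence is clear from (2). If $\omega^d>0$, the density of $\xi^d$ is at most

$$
1/\max(c_1|y^d|,\,c_2|h^d-y^d|)\le K/\omega^d .
$$

If $\omega^d\le c\sigma^d$ with $c$ small, then (4) gives $|\xi^d|\ge c\sigma^d$ surely. These two facts prove the first bound. For the second, apply the first to a coordinate with $[\sigma^de_d]\ge[\sigma]/D$.

(b) Constants may now depend on $t$, and we may assume $\sigma\neq0$. Choose $d$ such that $\alpha s+\Lambda s^2\ge t[\sigma]/D$, where $\alpha=|\partial_dF(p)|$ and $s=\omega^d$. Condition on the other coordinates of $\xi$. The new position then lies on an axis-parallel segment within distance $L_1|\sigma|$ of $p$, with density at most $K/s$.

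If $\alpha\ge2HL_1|\sigma|$, then $|\partial_dF|\ge\alpha/2$ on the segment, and $[\sigma]\le K\alpha s$. The probability in question is at most $K\delta$.

Otherwise $|\sigma|^2\le[\sigma]\le K|\sigma|s$. Hence $\alpha+|\sigma|\le Ks$ and $[\sigma]\le Ks^2$. Because $C\cap\mathcal E=\emptyset$, we have $|\partial_dF|+|\partial_d^2F|\ge c$ on $C$. So there is $s_0>0$ such that $s\le s_0$ implies $|\partial^2_dF|\ge c/2$ on the segment. Under this bound, the preimage of an interval of length $l$ has length at most $K\sqrt l$. The probability is then at most $K\sqrt\delta$.

Finally, let $s>s_0$. Let $\vartheta(l)$ be the supremum, over levels $f$ and axis-parallel lines, of the length of $\{x\in\mathcal K:|F(x)-f|\le l\}$ on the line. The function $\vartheta$ is bounded. By (A2), compactness, and the reverse Fatou lemma, $\vartheta(l)\to0$ as $l\to0$. The probability is at most $K\sup_{s>s_0}\vartheta(K\delta s^2)/s$, which tends to zero with $\delta$. ∎

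Define $\ell^d_n\ge0$ by $[\ell^d_ne_d]_n=\gamma_n/D$. For $t\ge1$,

$$
[x]_n\le t\gamma_n\quad\Longrightarrow\quad |x^d|\le tD\ell^d_n\ \text{ for all }d.\tag{11}
$$

The quantity we shall sum over time is

$$
U_n=\gamma_n\prod_d\min(1,\ell^d_n/\sigma^d_n).
$$

It is the available decrease, discounted by the chance of finding it.

For a small constant $\nu>0$, let $J_n=1$ if $[\omega_n]_n\ge\nu[\sigma_n]_n$, and $J_n=0$ otherwise. When $J_n=0$, the particle coasts almost deterministically. By (4),

$$
J_n=0\quad\Longrightarrow\quad[\sigma_n]_n\le K[\xi_n]_n\ \text{ and }\ [\omega_n]_n\le K\nu[\xi_n]_n,\tag{12}
$$

with $K$ independent of $\nu$. We fix $\nu$ small enough for the next two proofs.

**Lemma 7.** *On $\{p_n\in C\}$,*

$$
\begin{aligned}
U_n\le{}& K\,E_n\big[F(p_n)-F(p_{n+m})+(1-J_n)M_n\big]\\
&+\frac1{2m}\sum_{k=1}^mE_n\big[J_{n+k}U_{n+k}\mathbf 1\{p_{n+k}=p_n\}\big].
\end{aligned}\tag{13}
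$$

**Proof.** Condition on the past and relabel time $n$ as $0$. Write $p=p_0$, and take all gauges at $p$. We may assume $\gamma_0>0$, so that $\sigma_0\ne0$. Let $\Gamma=F(p_0)-F(p_m)+(1-J_0)M_0$.

Use tildes for the trajectory that has the same multipliers but whose personal best is held at $p$, also in (3). Then the $\tilde h_k$ are nonrandom, $F(p+\tilde h_k)\le F(p)$, and the coordinates evolve independently by (8). Let $\tau$ be the first $k\ge1$ with $F(\tilde X_k)<F(p)$. The two trajectories agree before time $\tau$, and $X_\tau=\tilde X_\tau$.

*Step 1: an improvement is rarely negligible.* Since $\tilde y_k=\tilde\xi_{k-1}$, Lemma 6(a) shows that $\tilde\sigma_k\ne0$ almost surely. It also shows that, for $k\ge1$ and $0<t<1$,

$$
P\big([\tilde y_k]\le t[\tilde\sigma_{k-1}]\big)\le K\sqrt t .
$$

Outside this event $[\tilde\omega_k]\ge ct[\tilde\sigma_k]$, because $[\tilde v_k]\le K[\tilde\sigma_{k-1}]$. In particular, for small $\nu$,

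$$
P(\tilde J_k=1)\ge3/4\qquad(k\ge1).\tag{14}
$$

Also, with probability at least $1-mK\sqrt t$, we have for all $1\le k\le m$

$$
[\tilde\omega_k]\ge ct[\tilde\sigma_k],\qquad [\tilde\sigma_k]\ge t^m[\sigma_0]\ge ct^m\gamma_0 .
$$

Apply Lemma 6(b) at each $k$ at which these bounds hold, and also at $k=0$ if $J_0=1$. If $J_0=0$ and $\tau=1$, then (12) gives $\Gamma\ge M_0\ge c\gamma_0$ instead. Choosing first $t$ and then $\delta$, we find for every $\eta>0$ a $\delta>0$ such that

$$
P(\tau\le m,\ \Gamma<\delta\gamma_0)\le\eta .
$$

If $P(\tau\le m)\ge2\eta$, then $E\Gamma\ge\eta\delta\gamma_0\ge\eta\delta U_0$, and (13) holds. So assume $P(\tau\le m)<2\eta$. The constant $\eta\le1/8$ is fixed in Step 3.

*Step 2: the neighborhood best moves far.* Suppose that $[\tilde h_k]>R\gamma_0$ for some $k<m$, and take the first such $k$. For large $R$, (10) shows that $k\ge1$ and

$$
\tilde\gamma_k\ge c[\tilde h_k]\ge cR\gamma_0\ge\gamma_0 .
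$$

Thus $\tilde\ell^d_k\ge\ell^d_0$. For $j\le k$ we have $[\tilde h_j]\le[\tilde h_k]\le K\tilde\gamma_k$, so $|\tilde h^d_j|\le K\tilde\ell^d_k$ by (11). Then (8) gives $\tilde\sigma^d_k\le K(\sigma^d_0+\tilde\ell^d_k)$, and therefore

$$
\min(1,\tilde\ell^d_k/\tilde\sigma^d_k)\ge c\min(1,\ell^d_0/\sigma^d_0).
$$

Consequently $\tilde U_k\ge cRU_0$ surely, with $c$ independent of $R$. Fix $R$ so large that also $cR\ge4m$. By (14), the event $\{\tau>m,\ \tilde J_k=1\}$ has probability at least $1/2$. So the last term of (13) is at least $U_0$.

*Step 3: the neighborhood best stays near.* In the remaining case, $|\tilde h^d_k|\le RD\ell^d_0$ for all $k<m$. Let $z$ satisfy (6) with $t=\gamma_0$. Apply Lemma 5 in each coordinate, with target $z^d$ and $\ell=\ell^d_0$. Let $W$ be the intersection of the resulting events. Put $c_*=(c_{RD})^D$, and fix $\eta\le\min(1/8,c_*/4)$.

The event $W\cap\{\tau\ge m\}$ is determined by the first $m-1$ steps and has probability at least $c_*/2$. On it, with conditional probability at least $c_*U_0/\gamma_0$, we have $[\tilde y_m-z]\le\gamma_0$. In that case $F(p_m)\le F(p)-\gamma_0$ by (6). Therefore $E\Gamma\ge c_*^2U_0/2$. ∎

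Fix $n_0$, and let $I_n$ be the indicator of the event that $p_k\in C$ for all $n_0\le k\le n$.

**Lemma 8.** $\displaystyle\sum_{n\ge n_0}E\big[I_n(U_n+M_n)\big]\le K$.

**Proof.** Multiply (13) by $I_nJ_n$, take expectations, and sum over $n_0\le n\le n_1$. The differences of $F$ sum to at most $m(F_0-\min F)$. Improvements are strict, so $I_n\mathbf 1\{p_{n+k}=p_n\}\le I_{n+k}$. Since $U_n$ is bounded, the last term contributes at most half of the left side plus a constant. Hence

$$
\sum_{n\ge n_0}E[I_nJ_nU_n]\le K.\tag{15}
$$

For a large constant $K_0$, put $Y_n=J_n\gamma_n\mathbf 1\{[\xi_n]_n\le K_0\gamma_n\}$. By (11) and Lemma 6(a), $E_nY_n\le KJ_nU_n$. We claim that, whenever $p_{n-1},p_n\in C$,

$$
M_n\le\tfrac{1+a}2M_{n-1}+K(Y_{n-1}+Y_n).\tag{16}
$$

The constants in the proof of this claim do not depend on $\nu$.

We may assume $M_n>0$, so that $\Delta_n=\xi_n$. If $J_n=1$, then (10) gives $M_n\le KY_n$. So let $J_n=0$. Then $[\omega_n]_n\le K\nu M_n$ by (12).

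*Case $J_{n-1}=0$.* By (4), $\xi_n-a\xi_{n-1}\in B(K\omega_n+K\omega_{n-1})$. Using (5), (12), $|\Delta_{n-1}|\le|\xi_{n-1}|$, and $a\Lambda+H=\Lambda$, we get

$$
[a\xi_{n-1}]_n\le a[\xi_{n-1}]_{n-1},\qquad [\omega_{n-1}]_n\le K\sqrt\nu\,[\xi_{n-1}]_{n-1}.
$$

Therefore

$$
M_n^{1/2}\le(\sqrt a+K\nu^{1/4})\,[\xi_{n-1}]_{n-1}^{1/2}+K(\nu M_n)^{1/2}.
$$

For small $\nu$, this yields $M_n\le\frac{1+a}2[\xi_{n-1}]_{n-1}$. If $\Delta_{n-1}=0$, then $\xi_{n-1}=y_n$, so $M_n\le[\omega_n]_n\le K\nu M_n$, which is impossible. Hence $[\xi_{n-1}]_{n-1}=M_{n-1}$, and (16) holds.

*Case $J_{n-1}=1$.* Write $z=p_{n+1}-p_{n-1}=z_1+z_2$, where

$$
z_1=\Delta_{n-1}+bv_n\in B(L_1\sigma_{n-1}),\qquad z_2=y_n+u_n\in B(K\omega_n).
$$

By (5), each of $[x]_n$ and $[x]_{n-1}$ is at most twice the other plus $M_{n-1}$. Lemma 4 and (10) now give

$$
M_n\le K([z]_{n-1}+M_{n-1})\le K(\gamma_{n-1}+[z_2]_{n-1})\le K(\gamma_{n-1}+\nu M_n).
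$$

So $M_n\le K\gamma_{n-1}$. Moreover, $[\xi_{n-1}]_{n-1}$ equals either $M_{n-1}$ or $[y_n]_n$, and $[y_n]_n\le M_n$. In both cases it is at most $K_0\gamma_{n-1}$. Thus $Y_{n-1}=\gamma_{n-1}$, and (16) follows.

Since $M_n$ is bounded, summing (16) and using (15) gives $\sum_nE[I_nM_n]\le K$. Finally, multiply (13) by $I_n$ alone and sum. Every term on the right is now known to have a bounded sum, so $\sum_nE[I_nU_n]\le K$. ∎

The bound in Lemma 8 is uniform in the maps $G_n$. It therefore also holds without conditioning on the other particles, and we drop that conditioning from now on.

**Proof of Theorem 3.** The event $\Omega_i$ is a countable union of events $\{I_n=1\text{ for all }n\ge n_0\}$, with $C$ of the form $\{z\in\mathcal K:\operatorname{dist}(z,\mathcal E)\ge1/j\}$. It suffices to work on one of them.

(a) By Lemma 8, $\sum_nM_n<\infty$ almost surely on this event. In particular, $\Delta_n\to0$.

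Choose a cluster point $z$ of $\{p_n\}$ for which $T=\{d:\partial_dF(z)=0\}$ has the fewest elements. Since $z\notin\mathcal E$, there is an open ball around $z$ with two properties:

- $|\partial_dF|\ge c$ on the ball for every $d\notin T$;
- $z$ is the only point of $z+\mathbb R^T$ in the ball at which $\partial_dF=0$ for all $d\in T$.

Here $\mathbb R^\emptyset=\{0\}$. By the minimality of $|T|$, every cluster point in the ball satisfies $\partial_dF=0$ for all $d\in T$.

Suppose that $p_n\not\to z$. Take $n_k\to\infty$ with $p_{n_k}\to z$. For small $r>0$, there is a first time $n_k'>n_k$ with $|p_{n_k'}-z|\ge r$. Since $\Delta_n\to0$, a subsequence of $p_{n_k'}$ converges to a cluster point $\bar z$ in the ball with $|\bar z-z|=r$. For $d\notin T$,

$$
|p^d_{n_k'}-p^d_{n_k}|\le c^{-1}\sum_{n\ge n_k}M_n\to0 .
$$

Thus $\bar z\in z+\mathbb R^T$, which contradicts the second property.

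(b), (c) Choose $q\in(0,2]$ with $\rho_q<1$, and let $0<\eta<1$. If $p_n\in C$ and $\gamma_n\ge\eta|\sigma_n|^2$, then (10) and (11) give $U_n\ge c\eta^D\gamma_n$. Hence, whenever $p_n\in C$,

$$
|h_n|^2+|\Delta_n|^2\le K\gamma_n\le K\eta|\sigma_n|^2+K\eta^{-D}U_n.\tag{17}
$$

The vector $Z^d_n=(y^d_n,v^d_n)^\top$ satisfies

$$
\begin{aligned}
Z^d_{n+1}&=A(c_1r^d_{1,n}+c_2r^d_{2,n})Z^d_n+\zeta^d_n,\\
\zeta^d_n&=c_2r^d_{2,n}h^d_n(1,1)^\top-\Delta^d_n(1,0)^\top.
\end{aligned}\tag{18}
$$

Iterate (18) from $n_0$ to $n$. The matrix that multiplies $\zeta^d_k$ is independent of $I_k\zeta^d_k$ and has the law of $\Pi_{n-k-1}$.

Choose $\rho_q<\rho'<\rho<1$. Then $E|\Pi_j|^q\le K(\rho')^j$. Also,

$$
\Big|\sum_{j\ge0}x_j\Big|^q\le K\sum_{j\ge0}(\rho/\rho')^j|x_j|^q,
$$

by subadditivity if $q\le1$ and by Hölder's inequality otherwise.

Put $s_n=E[I_n|\sigma_n|^q]$ and $t_n=(E[I_nU_n])^{q/2}$. Since $I_n\le I_k$ for $k\le n$, (17) and Jensen's inequality give

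$$
s_n\le K\rho^{n-n_0}s_{n_0}+\sum_{k=n_0}^n\rho^{n-k}\big(K\eta^{q/2}s_k+K_\eta t_k\big),
$$

where $K$ does not depend on $\eta$. Each $s_n$ is finite, and $(t_n)\in\ell^{2/q}$ by Lemma 8.

Take $\ell^{2/q}$ norms over $n_0\le n\le n_1$ and apply Young's convolution inequality. Choose $\eta$ small enough to absorb the terms $s_k$, and let $n_1\to\infty$. The result is

$$
\sum_{n\ge n_0}\big(E[I_n|\sigma_n|^q]\big)^{2/q}\le K\big(1+s_{n_0}^{2/q}\big).\tag{19}
$$

Thus $I_n\sigma_n\to0$ in probability. If $q=2$, then $\sum_nI_n|\sigma_n|^2<\infty$ almost surely. Together with (a), this proves (b) and (c). ∎

**Corollary 9.** *Assume (A1)–(A3), $\mathcal E=\emptyset$, and $\lambda<0$. Let the swarm be fully connected. Then there is a single random point $X_\infty$ to which all personal bests and the global best converge almost surely, and $(X^i_n,v^i_n)\to(X_\infty,0)$ in probability for every $i$. If $\rho_2<1$, the last convergence holds almost surely and in mean square.*

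**Proof.** All particles share the same $g_n$, so the limits $p^i_\infty$ coincide by Theorem 3(b). Since $g_n$ is always one of the $p^j_n$, it converges almost surely. The last assertion follows from Theorem 3(c), from (19) with $C=\mathcal K$, and from the boundedness of the bests. ∎

In this setting, the convergence of the moments of the bests assumed in [9] is therefore a consequence of the dynamics.

## IV. Rate of Convergence

We measure how far particle $i$ is from rest by

$$
S^i_n=|v^i_n|+|X^i_n-p^i_n|+|g^i_n-p^i_n| .
$$

In a fully connected swarm, the set of all positions and bests has diameter at most $2\max_iS^i_n$.

**Theorem 10.** *Assume (A1)–(A3) and $\mathcal E=\emptyset$. If $0<q\le2$ and $\rho_q<1$, then*

$$
\sum_{n\ge0}\big(E(S^i_n)^q\big)^{2/q}\le K(1+|v^i_0|^2).
$$

*The constant depends only on $F$, $F_0$, $q$, and the coefficients. It does not depend on $N$ or on the neighborhoods.*

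**Proof.** Take $C=\mathcal K$ and $n_0=0$ in (19). Then $I_n\equiv1$, $S^i_n\le3|\sigma_n|$, and $|\sigma_0|\le|v^i_0|+\operatorname{diam}\mathcal K$. ∎

Thus, whenever $\lambda<0$, the value of $S^i$ at an iteration drawn uniformly from the first $n$ is $O(n^{-1/2})$ in probability. If $\rho_2<1$, the expected number of iterations in the entire run with $S^i_n>\delta$ is $O(\delta^{-2})$.

We now show that updating the bests cannot enlarge either stability region.

**Lemma 11.** *Under (A1), for each $q>0$ there is $c>0$ such that $E|\Pi_kZ|^q\ge c\,E|\Pi_{k-3}|^q$ for all unit vectors $Z$ and all $k\ge3$. Moreover,*

$$
\liminf_k\ \inf_{|Z|=1}k^{-1}E\log|\Pi_kZ|\ge\lambda .
$$

**Proof.** Let $Z=(y,v)^\top\ne0$. The vectors $A(\phi)Z=A(0)Z-\phi y(1,1)^\top$ span the plane unless $y=0$ or $A(0)Z$ is parallel to $(1,1)^\top$.

A vector of the first kind is mapped to a nonzero multiple of $(b,a)^\top$, which is not of the first kind. A vector of the second kind is mapped to a nonzero multiple of $(1,1)^\top$, which is of neither kind because $1+b\ne a$. So the possible values of $\Pi_3Z$ span the plane.

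For a matrix $\Phi$ of norm one, $\Phi\Pi_3Z$ is therefore a nonzero polynomial in the three $\phi$'s, and it is almost surely nonzero. By compactness,

$$
\sup_{|\Phi|=|Z|=1}P(|\Phi\Pi_3Z|\le t)\to0\quad\text{as }t\to0 .
$$

Take for $\Phi$ the normalized product of the last $k-3$ factors of $\Pi_k$. This gives the first assertion. Furthermore, $\log|\Phi\Pi_3Z|$ is uniformly tight, and by invertibility it is bounded in modulus by $Kk$. Its mean is thus $o(k)$, uniformly in $Z$, which gives the second assertion. ∎

**Theorem 12.** *Assume (A1) and (A2), and fix the initial positions.*

*(a) If $\lambda>0$, then $P(S^i_n\to\infty)\to1$ as $|v^i_0|\to\infty$.*

*(b) If $\rho_q>1$, then $\sup_nE(S^i_n)^q=\infty$ whenever $|v^i_0|$ is large enough.*

**Proof.** Use (18) in the coordinate with the largest initial speed, and omit $d$. The bests stay in $\mathcal K$, so $\zeta_n$ is bounded independently of the initial velocities. For fixed $k$, it follows that $|Z_{n+k}-\Pi Z_n|\le K$, where $\Pi$ has the law of $\Pi_k$ and is independent of the past at time $n$.

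(a) By Lemma 11, we can choose $k$ with $E\log|\Pi_kZ|\ge2$ for all unit $Z$. There is then a constant $K'$ such that, while $\log|Z_{jk}|\ge K'$, the increments of $\log|Z_{jk}|$ in $j$ are bounded and have conditional mean at least $1$.

Suppose that $\log|Z_0|\ge K'+t$. Apply the Azuma–Hoeffding inequality to the martingale part, stopped when the process falls below $K'$. The probability that $\log|Z_{jk}|\le K'+j/2$ for some $j$ is at most

$$
\sum_{j\ge1}\exp\{-c(t+j/2)^2/j\},
$$

which tends to zero as $t\to\infty$. Outside this event $|Z_{jk}|\to\infty$. Since $|Z_{n+1}|\le K(1+|Z_n|)$, also $|Z_n|\to\infty$.

(b) Choose $k$ with $E|\Pi_kZ|^q\ge2^{q+1}$ for all unit $Z$. Then $E|Z_{n+k}|^q\ge2E|Z_n|^q-K$. The moments therefore diverge if $|Z_0|^q>K$. ∎

## V. Numerical Examples

We verify the hypotheses for specific costs and coefficients. No simulation is involved.

**Example 13.** The experiments in [4] use the sphere function and the Rastrigin function. The first is strongly convex. The second is, up to a constant, $\sum_df(x^d)$ with $f(t)=t^2-10\cos2\pi t$, whose only global minimizer is $0$.

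Suppose that $f'(t)=f''(t)=0$. Then $\cos2\pi t=-1/(20\pi^2)$, and so $|t|=10\pi|\sin2\pi t|\in(31.41,31.42)$. On that range $\cos2\pi t<-0.8$, a contradiction. By Remark 2, both costs have $\mathcal E=\emptyset$ in every dimension.

**Example 14.** For (1) with $c_1=c_2$ and $0<w<1$, the condition $\rho_2<1$ is the classical inequality [5], [6]

$$
c_1<\frac{12(1-w^2)}{7-5w}.
$$

The standard values $w=0.72984$ and $c_1=c_2=1.496172$ satisfy it, since the right side exceeds $1.67$. They also satisfy (A3)(i), since $2(1-w)<0.55$.

The coefficients simulated in [4] correspond to $a=0.99729$, $b=0.01$, and $c_1=c_2=0.015$. For $V(y,v)=3y^2+2v^2$, direct expansion gives

$$
EV(A(\phi)Z)\le V(Z)-0.01|Z|^2,
$$

so $\rho_2<1$. The product $\Psi=A(0.015)^{100}$ has $\mu\approx-1.9$, so (A3)(i) holds.

With either set of coefficients and either cost of Example 13, a fully connected swarm with exact memory therefore collapses almost surely. This holds for every dimension, swarm size, and initial state.

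## VI. Further Remarks

We have shown that, under (A1)–(A3) and for costs without exceptional points, a fully connected swarm collapses from every initial state if $\lambda<0$, and that this fails if $\lambda>0$. The threshold for mean-square collapse is $\rho_2=1$. The other particles enter Theorems 3 and 10 only through (3). Those theorems therefore also cover sequential updating and prescribed time-varying neighborhoods.

Our results concern the exact bests. They do not treat the noisy attractors of [4], and they do not replace the small-stepsize limits obtained there. Theorem 10 bounds the size of the swarm, not its distance to the limit, and we do not claim that its order is optimal.

Three questions remain open: the critical case $\lambda=0$, almost sure convergence of the positions when $\lambda<0$ but $\rho_2\ge1$, and whether a randomly initialized swarm avoids $\mathcal E$ for a generic cost.

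## References

[1] J. Kennedy and R. Eberhart, "Particle swarm optimization," *Proc. IEEE Int. Conf. Neural Networks*, 1995.

[2] Y. Shi and R. Eberhart, "A modified particle swarm optimizer," *Proc. IEEE Int. Conf. Evolutionary Computation*, 1998.

[3] M. Clerc and J. Kennedy, "The particle swarm: Explosion, stability, and convergence in a multidimensional complex space," *IEEE Trans. Evol. Comput.*, vol. 6, 2002.

[4] Q. Yuan and G. Yin, "Analyzing convergence and rates of convergence of particle swarm optimization algorithms using stochastic approximation methods," arXiv:1308.5369.

[5] M. Jiang, Y. P. Luo, and S. Y. Yang, "Stochastic convergence analysis and parameter selection of the standard particle swarm optimization algorithm," *Inform. Process. Lett.*, vol. 102, 2007.

[6] R. Poli, "Mean and variance of the sampling distribution of particle swarm optimizers during stagnation," *IEEE Trans. Evol. Comput.*, vol. 13, 2009.

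[7] Q. Liu, "Order-2 stability analysis of particle swarm optimization," *Evol. Comput.*, vol. 23, 2015.

[8] M. R. Bonyadi and Z. Michalewicz, "Stability analysis of the particle swarm optimization without stagnation assumption," *IEEE Trans. Evol. Comput.*, vol. 20, 2016.

[9] C. W. Cleghorn and A. P. Engelbrecht, "Particle swarm stability: A theoretical extension using the non-stagnate distribution assumption," *Swarm Intell.*, vol. 12, 2018.

[10] V. Bruned, A. Mas, and S. Wlodarczyk, "Weak convergence of particle swarm optimization," arXiv:1811.04924.

[11] J. M. Herrmann, A. Erskine, and T. Joyce, "Critical parameters in particle swarm optimisation," arXiv:1511.06248.

[12] B. Bassimir, A. Raß, and R. Wanka, "The convergence indicator: Improved and completely characterized parameter bounds for actual convergence of particle swarm optimization," arXiv:2006.03944.

[13] M. Schmitt and R. Wanka, "Particle swarm optimization almost surely finds local optima," *Theoret. Comput. Sci.*, vol. 561, 2015.

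[14] P. K. Lehre and C. Witt, "Finite first hitting time versus stochastic convergence in particle swarm optimisation," arXiv:1105.5540.

[15] A. Raß, M. Schmitt, and R. Wanka, "Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis," arXiv:1504.08241.

[16] X. T. Tong, K. P. Choi, T. L. Lai, and W. K. Wong, "Stability bounds and almost sure convergence of improved particle swarm optimization methods," *Res. Math. Sci.*, vol. 8, 2021.

[17] H. Huang, J. Qiu, and K. Riedl, "On the global convergence of particle swarm optimization methods," *Appl. Math. Optim.*, vol. 88, 2023.

[18] G. Borghi, H. Huang, and D. Kim, "Long-time stability and convergence of particle swarm optimization," arXiv:2607.24696.

[19] F. Hoffmann, D. Kim, and R. Teegavarapu, "From consensus-based optimization to particle swarm optimization: Convergence guarantees under drift-diffusion coupling," arXiv:2609.17002.

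[20] P. Bianchi, R.-A. Dragomir, and Y. Yesbay, "A continuous-time limit for particle swarm optimization," arXiv:2610.07373.

[21] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge Univ. Press, 2009.

[22] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.
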